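# Equal blocks need unequal bandwidths: the exact optimum and the consistency range of the data-driven extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven extreme value distribution (DDEVD) estimates the law of a block maximum from $m$ blocks of size $n$, with one kernel bandwidth per block. Existing theory assigns equal bandwidths to equal blocks. We show that for heavy tails the exact optimum is not of this form. For the Gaussian kernel, extreme value index $0<\gamma<1$ and every fixed $m$, we find the minimiser of the exact mean integrated squared error as $n\to\infty$. Its $m$ entries are distinct, and every common bandwidth loses a factor of order $m$. We then prove, for every symmetric log-concave kernel, that a consistent deterministic bandwidth vector exists if and only if $\gamma\ge0$. For compactly supported kernels this rests on a positive solution of an integral equation of the first kind. For Pareto data with $\gamma\le1/4$ and the Epanechnikov kernel, that solution gives bias $O(1/m+1/n)$.

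**Keywords:** extreme value theory, metastatistics, bandwidth selection, smoothed bootstrap

Design levels for floods and fatigue are read from the distribution of a block maximum, and a short record contains few such maxima. The metastatistical approach [1] estimates the distribution of the ordinary observations in each block, raises it to the block size, and averages over blocks. The DDEVD of Sandbichler and Hell [2, 3] does this with a kernel estimate, giving block $i$ its own bandwidth $h_i$.

Those authors choose the bandwidths by minimising a quadratic approximation to the mean integrated squared error (MISE). They obtain $\mathbf h=-\frac12\mathbf Q^{-1}\mathbf c$, with the stability condition $m<Cn^{1+\gamma/2}$. For blocks of equal size, all entries of this vector coincide. That seems unavoidable, because the blocks are identically distributed. A symmetric function, however, need not have a symmetric minimiser. We therefore ask: **should identical blocks be smoothed identically, and what can the estimator achieve if they are not?**

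Each summand of the DDEVD is a smoothed bootstrap distribution of a sample maximum. Without smoothing, this bootstrap fails, as Bickel and Freedman showed [4], and it has a random limit [5]. The constant $1-1/e$ below comes from that theory. The usual remedy is to resample fewer points than were observed [6]. Moriyama's analysis of powers of a kernel estimate [7] likewise assumes a power much smaller than the sample size. In the DDEVD the two are equal within each block, so neither result applies. Metastatistical estimators have been examined critically in [8], but we know of no earlier analysis of the exact DDEVD error over unequal bandwidths.

Here we show that the spread of the bandwidths across blocks can cancel the bootstrap bias. We determine the optimal spread for heavy tails, and the exact range of $\gamma$ in which cancellation is possible.

## Results

Write $F$ for the base distribution, $b_n$ for its $(1-1/n)$-quantile, and $\theta=1-1/e$. For a kernel with full support, $\zeta_n$ is the kernel's $(1-1/n)$-quantile, so $\zeta_n\sim\sqrt{2\log n}$ in the Gaussian case. For a kernel supported on $[-1,1]$, put $\zeta_n=1$. Formal statements and proofs are in the Supplementary Information (SI).

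### The optimal bandwidth vector for heavy tails

Take a full-support kernel and $0<\gamma<1$. Fix $m$ and let $n\to\infty$. A sequence of vectors attains the minimal exact MISE asymptotically if and only if its sorted entries satisfy

$$
h_{(j)}\sim\frac{b_n}{\zeta_n}\,\tau_j^{-\gamma},\qquad\text{where}\qquad e^{\theta^2\tau_j}+2(j-1)=2m\,e^{-\tau_j/e},\quad j=1,\dots,m \tag{1}
$$

(Theorem S3.1). The roots $\tau_1>\dots>\tau_m>0$ depend on neither $F$ nor the kernel. Symmetry is therefore broken already at $m=2$. For $m=10$ the roots run from about $3.90$ to $0.13$.

Each block acts as a switch. Below the level $\zeta_nh_i$, the kernels centred on its ordinary observations drive its contribution to zero. Above that level smoothing has no effect, and the contribution is too large on average. The bandwidth vector thus decides how many blocks are on at each level. The vector (1) makes the best decision at all levels at once.

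The limiting minimal MISE, in units of $b_n$, is of order $1/m$. For a common bandwidth it stays above a positive constant, however many blocks there are.

### Consistency is attainable exactly when $\gamma\ge0$

Now let $m\to\infty$ with $n$, at any rate. For every symmetric log-concave kernel, some deterministic bandwidth vector makes the DDEVD uniformly consistent if and only if $\gamma\ge0$ (Theorem S5.1).

For $\gamma>0$ no common bandwidth works, but the following vector does:

$$
h_i=\frac{b_n}{\zeta_n}\,v_i^{-\gamma},\qquad \int_0^{v_i}p(v)\,dv=\frac{i}{m+1}. \tag{2}
$$

Here $p$ is a mixture of exponential densities depending only on $\gamma$ and the kernel (Theorem S4.1). For full-support kernels $p(v)=e^{-1}e^{-v/e}$, and there is no other choice. The empirical law of the numbers $\zeta_nh_i/b_n$ must converge to the Fréchet law $\exp(-x^{-1/\gamma}/e)$.

For these kernels the rule can be applied without knowing $\gamma>0$. If $X_{(k)}$ is the $k$-th largest pooled observation, a consistent choice is

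$$
\hat h_i=\frac{\max(X_{(k_i)},1)}{\zeta_n},\qquad k_i=\min\Bigl\{mn,\Bigl\lceil e\,m\log\frac{m+1}{i}\Bigr\rceil\Bigr\}. \tag{3}
$$

For $\gamma<0$ and a full-support kernel, even bandwidths chosen with knowledge of both $F$ and the data fail.

### Accuracy on both sides of the stability boundary

For Pareto data with $\gamma\le1/4$ and the Epanechnikov kernel, the vector (2) has uniform bias at most $1/m+C/n$, for all $m$ and $n$ (Theorem S6.1). Its pointwise error is therefore $O(m^{-1/2})$ up to $m=n^2$, well past $n^{1+\gamma/2}$. Conversely, when $\gamma>0$ a common bandwidth is inconsistent however slowly $m$ grows.

## Discussion

The optimum in [2, 3] minimises a quadratic surrogate whose coefficients use a normal approximation. At the level of a block maximum the exceedance counts are asymptotically Poisson, and the exact error behaves differently. The condition $m<Cn^{1+\gamma/2}$ concerns the surrogate. It neither guarantees accuracy of the resulting estimate nor limits the accuracy that the DDEVD can reach.

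The index $\gamma$ refers to the working scale. A logarithmic transformation turns a positive index into zero. It leaves a negative index unchanged when the upper endpoint is positive, so it does not remove the obstruction for $\gamma<0$.

There are limitations. We assume independent observations and equal block sizes. For the Gaussian kernel the small parameter is $1/\zeta_n$, so we claim no numerical accuracy for (1) at moderate $n$. Like the optimum in [2], the vectors (1) and (2) depend on $F$, and for the feasible rule (3) we prove only consistency. For compactly supported kernels we do not settle whether $p$ is unique, or whether data-dependent bandwidths can succeed when $\gamma<0$.

## Methods

### The estimator and its error

Let $X_{ij}$, $i\le m$, $j\le n$, be independent with distribution function $F$, and take $n\ge3$. Let $K$ be the distribution function of a symmetric log-concave density $k$. This covers the Gaussian, logistic, Laplace, uniform and Epanechnikov kernels. After rescaling, $k$ either has *full support* or is *compact*, with support $[-1,1]$. Write $\bar F=1-F$ and $\bar K=1-K$.

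For $\mathbf h\in(0,\infty)^m$, the DDEVD and its error criterion [2] are

$$
\hat F_{\mathbf h}(y)=\frac1m\sum_{i=1}^m\Bigl(\frac1n\sum_{j=1}^nK\Bigl(\frac{y-X_{ij}}{h_i}\Bigr)\Bigr)^n,\qquad
\mathrm{MISE}(\mathbf h)=\int_{F^{-1}(q)}^\infty \mathrm{MSE}(y)\,dy .
$$

Here $\mathrm{MSE}(y)=\mathbb E(\hat F_{\mathbf h}(y)-F^n(y))^2$, and $q\in(0,1)$ is fixed. Bandwidths may depend on $n$ and $F$, and are deterministic unless stated otherwise. A sequence of vectors is *consistent* if $\|\hat F_{\mathbf h}-F^n\|\to0$ in probability, where $\|\cdot\|$ is the supremum norm.

### Tail assumptions

We assume only that $F$ is in a max-domain of attraction with index $\gamma$. Put $b_n=\inf\{y:\bar F(y)\le1/n\}$, and $\alpha=1/|\gamma|$ when $\gamma\neq0$. We use these standard facts [9, Ch. 1; 10, §1.5].

- If $\gamma>0$, then $b_n\to\infty$ and $n\bar F(b_nx)\to x^{-\alpha}$ for $x>0$. Hence $F^n(b_nx)\to G(x)=\exp(-x^{-\alpha})$. If $\gamma<1$, Karamata's theorem gives $\int_R^\infty n\bar F(b_nx)\,dx\to R^{1-\alpha}/(\alpha-1)$.
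- If $\gamma=0$, then $n\bar F(b_n+a_nx)\to e^{-x}$ for some $a_n>0$. Hence $F^n(b_n+a_nx)\to\Lambda(x)=\exp(-e^{-x})$.
- If $\gamma<0$, the upper endpoint $x^*$ is finite. With $a_n=x^*-b_n$, we have $n\bar F(x^*-a_nt)\to t^\alpha$ for $t>0$. Potter's bounds give $n\bar F(x^*-a_nt)\le Ct^{\alpha+1}$ for all $t\ge1$ and large $n$.

These limits are locally uniform. We also use Pólya's theorem: distribution functions that converge on a dense set to a continuous distribution function converge uniformly.

# Supplementary Information

## S1 The Mean of the Estimator

Put

$$
S_i(h,y)=\sum_j\bar K\Bigl(\frac{y-X_{ij}}h\Bigr),\qquad Y_i(h,y)=\bigl(1-S_i(h,y)/n\bigr)^n,
$$

so that $\hat F_{\mathbf h}=m^{-1}\sum_iY_i(h_i,\cdot)$. Define

$$
\nu(dz)=e^{-\bar K(z)}k(z)\,dz,\qquad \psi(z)=\nu(z,\infty)=1-e^{-\bar K(z)}.
$$

The measure $\nu$ has mass $\theta$, and $\theta\bar K\le\psi\le\bar K$. For $X\sim F$, Fubini's theorem gives

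$$
A_h(y):=\mathbb E\,\psi\Bigl(\frac{y-X}{h}\Bigr)=\int\bar F(y-hz)\,\nu(dz). \tag{4}
$$

**Lemma S1.1 (Reduction to the mean).**

(a) $0\le e^{-S_i}-Y_i\le1/n$, and $|\mathbb EY_i(h,y)-e^{-nA_h(y)}|\le2/n$.

(b) $\mathbb E\|\hat F_{\mathbf h}-\mathbb E\hat F_{\mathbf h}\|\le2m^{-1/3}$. So when $m\to\infty$, consistency is equivalent to $\|\mathbb E\hat F_{\mathbf h}-F^n\|\to0$.

*Proof.* (a) For $0\le t\le n$ we have $0\le e^{-t}-(1-t/n)^n\le t^2e^{-t}/n\le1/n$. Apply this with $t=S_i$ and with $t=nA_h$, noting that $\mathbb Ee^{-S_i}=(1-A_h)^n$.

(b) Choose points at which the continuous function $\mathbb E\hat F_{\mathbf h}$ equals $1/L,\dots,(L-1)/L$. The variance at each point is at most $1/(4m)$. By monotonicity, the expected norm is at most $1/L+\sqrt{L/(4m)}$. Take $L=\lceil m^{1/3}\rceil$. ∎

The tail of a log-concave density is log-concave. For a full-support kernel, $\bar K(0)=1/2$ and $\bar K(\zeta_n)=1/n$ therefore imply

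$$
\bar K(t\zeta_n)\ge\tfrac12(2/n)^t\quad(0\le t\le1),\qquad \bar K(t\zeta_n)\le\tfrac12(2/n)^t\quad(t\ge1). \tag{5}
$$

The second inequality holds trivially for compact kernels.

## S2 One Block under a Heavy Tail

In Sections S2–S4 we assume $\gamma>0$. Call $s=\zeta_nh/b_n$ the *scaled bandwidth*. Let $N_i(x)=\#\{j:X_{ij}>b_nx\}$. This count converges in law to a Poisson variable with mean $x^{-\alpha}$.

If $N$ is Poisson with mean $\tau$, then $1-e^{-2}=2\theta-\theta^2$ gives

$$
\mathbb Ee^{-N}=e^{-\theta\tau},\qquad \operatorname{Var}e^{-N}=e^{-2\theta\tau}\bigl(e^{\theta^2\tau}-1\bigr). \tag{6}
$$

**Lemma S2.1 (Switching).** Let the kernel have full support, and let $0<s_-<x<s_+$. Then, in probability,

$$
\sup_{s\le s_-}\bigl|Y_i(sb_n/\zeta_n,b_nx)-e^{-N_i(x)}\bigr|\to0,\qquad \sup_{s\ge s_+}Y_i(sb_n/\zeta_n,b_nx)\to0 .
$$

*Proof.* By symmetry of the kernel, $|\bar K((y-X)/h)-\mathbf 1\{X>y\}|=\bar K(|y-X|/h)$. This is nondecreasing in $h$. Hence

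$$
\mathbb E\sup_{s\le s_-}|S_i-N_i(x)|\le\int_0^\infty n\,\mathbb P\bigl(|X/b_n-x|<s_-z/\zeta_n\bigr)\,k(z)\,dz .
$$

Fix $t\in(1,x/s_-)$. On $z\le t\zeta_n$, the factor $n\mathbb P(\cdot)$ is at most $n\bar F(b_n(x-ts_-))=O(1)$. It tends to zero for each $z$, because $\zeta_n\to\infty$. The range $z>t\zeta_n$ contributes at most $n\bar K(t\zeta_n)$, which tends to zero by (5). Lemma S1.1(a) now gives the first claim.

If $s\ge s_+$, each positive observation contributes at least $\bar K(\zeta_nx/s_+)\ge\frac12n^{-x/s_+}$ to $S_i$. The number of positive observations is $n\bar F(0)(1+o_P(1))$. Thus $\inf_{s\ge s_+}S_i\to\infty$ in probability. ∎

For $0\le t<1$, put

$$
\Psi(t)=\theta\quad\text{(full support)},\qquad \Psi(t)=\int(1-tz)^{-\alpha}\,\nu(dz)\quad\text{(compact)}.
$$

For $s\in[0,\infty]$, define

$$
H_s(x)=\exp\{-x^{-\alpha}\Psi(s/x)\}\quad(x>s),\qquad H_s(x)=0\quad(x\le s).
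$$

**Lemma S2.2 (Limiting mean).** Suppose that the empirical law of the scaled bandwidths converges weakly on $[0,\infty]$ to $\Pi$. If $x>0$ is not an atom of $\Pi$, then

$$
\mathbb E\hat F_{\mathbf h}(b_nx)\to\int H_s(x)\,\Pi(ds).
$$

*Proof.* By Skorokhod's representation and bounded convergence, it suffices to show that $\mathbb EY_i(s_nb_n/\zeta_n,b_nx)\to H_s(x)$ whenever $s_n\to s\ne x$. For full support, use Lemma S2.1 and (6).

For a compact kernel, use Lemma S1.1(a) with

$$
nA_{s_nb_n}(b_nx)=\int_{-1}^1n\bar F(b_n(x-s_nz))\,\nu(dz).
$$

If $s<x$, this tends to $x^{-\alpha}\Psi(s/x)$ by bounded convergence. If $s>x$, the integrand tends to infinity on $(x/s,1)$, and Fatou's lemma applies. ∎

**Lemma S2.3 (Far tail).** Let $\gamma<1$, and suppose all scaled bandwidths are at most $\bar s$. For $R\ge4\bar s$ and any $m=m_n$,

$$
\limsup_n\int_R^\infty\mathrm{MSE}(b_nx)\,dx\le\frac{2^{1+\alpha}}{\alpha-1}R^{1-\alpha}.
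$$

*Proof.* We have $(\hat F_{\mathbf h}-F^n)^2\le(1-\hat F_{\mathbf h})+(1-F^n)$ and $1-Y_i\le S_i$. Also $\mathbb ES_i(h,y)\le n\bar F(y/2)+n\bar K(y/(2h))$. By (5), for $x\ge R$,

$$
\mathrm{MSE}(b_nx)\le2n\bar F(b_nx/2)+n(2/n)^{x/(2\bar s)}.
$$

Karamata's theorem handles the first term. The integral of the second tends to zero. ∎

## S3 The Exact Optimal Bandwidth Vector

For $0\le j\le m$, put

$$
r_j(\tau)=\Bigl(\frac jme^{-\theta\tau}-e^{-\tau}\Bigr)^2+\frac j{m^2}e^{-2\theta\tau}\bigl(e^{\theta^2\tau}-1\bigr),\qquad 
\mathcal R_m=\int_0^\infty\min_jr_j(x^{-\alpha})\,dx .
$$

For $\gamma<1$ the integral is finite, since $r_m(\tau)=O(\min(1,\tau))$.

**Theorem S3.1 (Optimal vector).** Let the kernel have full support, let $0<\gamma<1$, and fix $m\ge1$.

(a) $\inf_{\mathbf h}\mathrm{MISE}(\mathbf h)/b_n\to\mathcal R_m$. A sequence of vectors has $\mathrm{MISE}/b_n\to\mathcal R_m$ if and only if it satisfies (1).

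(b) As $m\to\infty$,

$$
m\mathcal R_m\to\Gamma(1-\gamma)\bigl[(1+\theta)^\gamma-(1+\theta-\theta^2)^\gamma\bigr].
$$

(c) For every $m$, every sequence of common bandwidths satisfies

$$
\liminf_n\frac{\mathrm{MISE}}{b_n}\ge\int_0^\infty\min(G,G^\theta-G)^2\,dx>0 .
$$

*Proof.* (a) Suppose that the scaled vectors converge to $\mathbf s\in[0,\infty]^m$. Let $J(x)=\#\{i:s_i<x\}$. Lemma S2.1, independence of the blocks and (6) give

$$
\mathrm{MSE}(b_nx)\to r_{J(x)}(x^{-\alpha})\qquad(x>0,\ x\ne s_1,\dots,s_m).
$$

Since $F^{-1}(q)/b_n\to0$, Fatou's lemma yields

$$
\liminf_n\frac{\mathrm{MISE}}{b_n}\ge\mathcal R(\mathbf s):=\int_0^\infty r_{J(x)}(x^{-\alpha})\,dx. \tag{7}
$$

If all $s_i$ are finite, bounded convergence and Lemma S2.3 give $\mathrm{MISE}/b_n\to\mathcal R(\mathbf s)$.

We minimise the integrand pointwise. Direct calculation gives

$$
r_j(\tau)-r_{j-1}(\tau)=\frac{e^{-2\theta\tau}}{m^2}\Bigl[e^{\theta^2\tau}+2(j-1)-2me^{-\tau/e}\Bigr].
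$$

The bracket is strictly increasing in both $\tau$ and $j$. It is negative at $\tau=0$ and tends to infinity with $\tau$. So it has a unique root $\tau_j$, and $\tau_1>\dots>\tau_m>0$.

When $\tau$ is not one of these roots, the unique minimiser of $j\mapsto r_j(\tau)$ is $\#\{l:\tau<\tau_l\}$. At $\tau=x^{-\alpha}$, this number equals $\#\{l:\tau_l^{-\gamma}<x\}$. That is the function $J$ belonging to $\mathbf s^*=(\tau_1^{-\gamma},\dots,\tau_m^{-\gamma})$.

Hence $\mathcal R(\mathbf s)\ge\mathcal R_m$, with equality exactly for the permutations of $\mathbf s^*$. Part (a) follows from (7), the convergence at $\mathbf s^*$, and compactness of $[0,\infty]^m$.

(b) Take $j=\lceil me^{-\tau/e}\rceil$. Then $0\le j/m-e^{-\tau/e}\le\min(1/m,\tau)$. It follows that $m\min_jr_j(\tau)\le C\min(1,\tau)$, uniformly in $m$. For fixed $\tau$, this bound forces every minimising $j$ to satisfy $j/m\to e^{-\tau/e}$. The variance term then gives a lower bound that matches our choice of $j$, so

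$$
m\min_jr_j(\tau)\to e^{-(1+\theta-\theta^2)\tau}-e^{-(1+\theta)\tau}.
$$

Now use dominated convergence and $\int_0^\infty(1-e^{-ax^{-\alpha}})\,dx=\Gamma(1-\gamma)a^\gamma$.

(c) For a common bandwidth, $J$ takes only the values $0$ and $m$. At $\tau=x^{-\alpha}$ we have $r_0=G^2$ and $r_m\ge(G^\theta-G)^2$. Apply (7) along convergent subsequences. ∎

## S4 A Positive Solution of the Mixing Equation

By Lemma S2.2, cancelling the bias requires a probability law $\Pi$ with

$$
\int H_s(x)\,\Pi(ds)=G(x)\qquad(x>0). \tag{8}
$$

For a compact kernel this is a Volterra equation of the first kind, and $H_s(x)$ can vanish to infinite order at $x=s$. Positivity of a solution is therefore not evident.

We use the scaling of $H_s$ to turn (8) into an identity for the lengths of sublevel sets of convex functions. Step 3 adapts the classical fact that a nonnegative nonincreasing convolution kernel has a nonnegative resolvent of the first kind [11, Ch. 5].

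**Theorem S4.1 (Mixing law).** For every $\gamma>0$ and every kernel as in Methods, there is a mixture $p$ of exponential densities with the following property. If $V$ has density $p$, then the law $\Pi$ of $V^{-\gamma}$ solves (8). For full support, the only solution of (8) is $\Pi[0,x]=G(x)^{1/e}$, and $p(v)=e^{-1}e^{-v/e}$.

*Proof.* For full support, the left side of (8) is $G(x)^\theta\,\Pi[0,x)$, and the claim follows. Assume from now on that the kernel is compact.

*Step 1: change of variables.* The function $\Psi$ is convex, with $\Psi(0)=\theta$. Moreover $\Psi'(0)=\alpha\int z\,\nu(dz)>0$, because $k$ is even and $e^{-\bar K}$ is increasing on $[-1,1]$. So $\Psi$ is strictly increasing. Consequently

$$
\varphi(u)=\Psi(u^{-\gamma}),\qquad u>1,
$$

is strictly convex and decreases to $\theta$. With $w=x^{-\alpha}$ and $s=v^{-\gamma}$, equation (8) becomes

$$
\int_w^\infty e^{-w\varphi(v/w)}\,p(v)\,dv=e^{-w}\qquad(w>0). \tag{9}
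$$

*Step 2: sublevel sets.* Consider the map $\kappa\mapsto\inf_{u>1}\{\varphi(u)+\kappa u\}$ on $(0,\infty)$. It is concave, hence continuous, and it increases with slope at least one. It tends to $\theta<1$ as $\kappa\downarrow0$. So for each $\sigma\ge1$ it takes the value $\sigma$ at a unique point $\kappa(\sigma)>0$. The function $\kappa(\cdot)$ is continuous and increasing.

Let $L_\sigma(t)$ be the length of the bounded interval

$$
I_\sigma(t)=\{u>1:\varphi(u)+\kappa(\sigma)u<t\}.
$$

These lengths have three properties.

(i) $L_\sigma(t)$ is nondecreasing in $t$, zero for $t\le\sigma$, and positive for $t>\sigma$.

(ii) $L_\sigma$ is concave on $[\sigma,\infty)$. Indeed, for $t,t'>\sigma$ and $0<a<1$, convexity of $\varphi$ gives

$$
I_\sigma(at+(1-a)t')\supseteq aI_\sigma(t)+(1-a)I_\sigma(t').
$$

The value zero at the left endpoint preserves concavity.

(iii) For fixed $t$, the map $\sigma\mapsto L_\sigma(t)$ is nonincreasing and continuous. Continuity follows by dominated convergence, since a strictly convex function takes the value $t$ at most twice.

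*Step 3: a positive measure.* We construct a measure $\rho\ge0$ on $[1,\infty)$ such that

$$
\int L_\sigma(t)\,\rho(d\sigma)=(t-1)_+\qquad\text{for all }t. \tag{10}
$$

Fix $\delta\in(0,1]$ and put $\sigma_j=1+j\delta$. For $l\ge j\ge0$, let

$$
D_{jl}=L_{\sigma_j}(\sigma_{l+1})-L_{\sigma_j}(\sigma_l).
$$

By (i), $D_{ll}>0$. By (ii), $D_{jl}$ is nonincreasing in $l$. Define $\rho_0,\rho_1,\dots$ recursively by

$$
\sum_{j\le l}\rho_jD_{jl}=\delta\qquad(l\ge0). \tag{11}
$$

Then $\rho_0>0$. If $\rho_0,\dots,\rho_{l-1}\ge0$, then

$$
\rho_lD_{ll}=\delta-\sum_{j<l}\rho_jD_{jl}\ge\delta-\sum_{j<l}\rho_jD_{j,l-1}=0 .
$$

So all the weights are nonnegative.

Let $\rho^\delta$ put mass $\rho_j$ at $\sigma_j$. Summing (11) over $l$ shows that $\rho^\delta$ satisfies (10) at every grid point. By monotonicity in $t$, it satisfies (10) everywhere with error at most $\delta$.

By (iii), $\rho^\delta[1,T]\le(T+1)/L_T(T+1)$ for every $T\ge1$. Hence $\rho^\delta$ has a vague limit $\rho$ along some sequence $\delta\to0$. The function $\sigma\mapsto L_\sigma(t)$ is continuous with compact support in $[1,\infty)$, so $\rho$ satisfies (10).

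*Step 4: Laplace transform.* Set $p(v)=\int e^{-\kappa(\sigma)v}\rho(d\sigma)$. Substituting $v=wu$ and using Tonelli's theorem,

$$
\begin{aligned}
\int_w^\infty e^{-w\varphi(v/w)}p(v)\,dv
&=w\int\!\!\int_1^\infty e^{-w(\varphi(u)+\kappa(\sigma)u)}\,du\,\rho(d\sigma)\\
&=w^2\int_0^\infty e^{-wt}\int L_\sigma(t)\,\rho(d\sigma)\,dt\\
&=w^2\int_1^\infty e^{-wt}(t-1)\,dt=e^{-w}.
\end{aligned}
$$

This is (9). Letting $w\downarrow0$, monotone convergence gives $\int_0^\infty p=1$. Thus $\rho(d\sigma)/\kappa(\sigma)$ is a probability measure, and $p$ is the corresponding mixture of exponential densities. ∎

Since $H_s(x)=0$ for $s\ge x$, this solution satisfies

$$
\Pi[x,\infty)\le1-G(x)\le x^{-\alpha},\qquad\text{and so}\qquad\mathbb P(V\le w)\le w. \tag{12}
$$

## S5 The Consistency Criterion

**Theorem S5.1 (Consistency).** Let $m=m_n\to\infty$.

(a) A consistent sequence of deterministic vectors exists if and only if $\gamma\ge0$.

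(b) If $\gamma>0$, the vectors (2) are consistent, and no sequence of common bandwidths is. For a full-support kernel, a deterministic sequence is consistent if and only if the empirical law of its scaled bandwidths converges to $G^{1/e}$. For these kernels the data-driven vectors (3) are also consistent.

(c) If $\gamma<0$ and the kernel has full support, there is $\varepsilon=\varepsilon(\gamma,K)>0$ such that

$$
\mathbb P\Bigl(\inf_{\mathbf h}\|\hat F_{\mathbf h}-F^n\|\ge\varepsilon\Bigr)\to1.
$$

We prove the theorem in each domain separately.

### S5.1 The Fréchet domain

By Lemmas S1.1 and S2.2 and Pólya's theorem, a deterministic sequence is consistent exactly when every subsequential limit $\Pi$ satisfies (8) away from its atoms. No point mass does so, because $H_0=G^\theta$ and $H_s$ vanishes on $(0,s]$. Theorem S4.1 now gives all the deterministic claims in (b).

For (3), let $\hat s_i=\zeta_n\hat h_i/b_n$ and fix $0<s_-<x<s_+$. The two suprema in Lemma S2.1 are bounded by one, so their averages over the blocks tend to zero in mean. Therefore

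$$
\frac1m\sum_{i:\,\hat s_i\le s_-}e^{-N_i(x)}-o_P(1)\le\hat F_{\hat{\mathbf h}}(b_nx)\le\frac1m\sum_{i:\,\hat s_i\le s_+}e^{-N_i(x)}+o_P(1).
$$

For fixed $s>0$ and large $n$, we have $\hat s_i\le s$ exactly when $\sum_lN_l(s)<k_i$. Also $m^{-1}\sum_lN_l(s)\to s^{-\alpha}$ in probability. So these indices form an initial segment $\{1,\dots,I\}$, with $I/m\to G(s)^{1/e}$ in probability.

Replacing $I$ by $\lfloor mG(s)^{1/e}\rfloor$ changes the averages by $o_P(1)$. By Chebyshev's inequality and (6), the two bounds converge to $G(s_-)^{1/e}G(x)^\theta$ and $G(s_+)^{1/e}G(x)^\theta$. Let $s_\pm\to x$. Monotonicity then gives uniform convergence in probability. ∎

### S5.2 The Gumbel domain

Put $\Delta_n=\inf_{\mathbf h}\|\mathbb E\hat F_{\mathbf h}-F^n\|$. We must show that $\Delta_n\to0$.

For a full-support kernel, the hazard rate $k/\bar K$ increases to a limit $\lambda\in(0,\infty]$. Since $\psi\sim\bar K$ at infinity,

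$$
\psi(z+t)/\psi(z)\to e^{-\lambda t}\qquad(z\to\infty,\ t\ne0). \tag{13}
$$

For a compact kernel put $\lambda=\infty$.

The function $\Theta(c)=\int e^{cz}\nu(dz)$ is finite and convex on $[0,\lambda)$, with $\Theta(0)=\theta<1$. It tends to infinity as $c\uparrow\lambda$; for finite $\lambda$ this follows from $\bar K(z)\ge\frac12e^{-\lambda z}$, $z\ge0$. So $\Theta(c_K)=1$ for a unique $c_K\in(0,\lambda)$, and $\Theta<1$ on $[0,c_K)$.

For a compact kernel, (4) and bounded convergence give $nA_{c_Ka_n}(b_n+a_nx)\to e^{-x}$, which settles the matter. Assume full support from now on. Observations far below the maximum can then contribute, and we treat them separately.

*Step 1: splitting the exponent.* Let $T_n(t)=n\bar F(b_n-a_nt)$. Choose $R_n\to\infty$ so slowly that, for large $n$, we have $T_n(t)\le2e^t\le n/2$ on $[0,R_n]$. Let $\mu_n$ be $n$ times the law of $(X-b_n)/a_n$. By (4),

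$$
nA_{ca_n}(b_n+a_nx)=\int T_n\bigl(\min(R_n,cz-x)\bigr)\,\nu(dz)+B_n(c,x), \tag{14}
$$

where

$$
B_n(c,x)=\int_{u\le-R_n}\psi\Bigl(\frac{x-u}c\Bigr)\mu_n(du).
$$

If $c$ converges to a limit $c_\infty\in[0,\lambda)$, the first term of (14) tends to $\Theta(c_\infty)e^{-x}$ by dominated convergence.

Fix $s\in\mathbb R$. For large $n$, the map $c\mapsto B_n(c,s)$ increases continuously and strictly from zero to at least $\psi(0)n/2$. Define $c_n(s)$ by $B_n(c_n(s),s)=1$. For $u\le-R_n$, the ratio $(s-u)/(-u)$ is within $|s|/R_n$ of one. Hence $|c_n(s)/c_n(0)-1|\le|s|/R_n$.

It suffices to consider subsequences along which $c_n(0)\to c_0\in[0,\infty]$. Then $c_n(s)\to c_0$ for every $s$.

*Step 2: the case $c_0\ge c_K$.* Fix $0<c<c'<c_K$. Eventually $B_n(c',x)\le1$. By (13), $\psi(y/c)/\psi(y/c')\to0$ as $y\to\infty$. Hence $B_n(c,x)\to0$.

The common bandwidth $ca_n$ therefore gives $\limsup\Delta_n\le\|\Lambda^{\Theta(c)}-\Lambda\|$. Let $c\uparrow c_K$.

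*Step 3: the case $c_0<c_K$.* Put $\beta=c_0/\lambda\in[0,1)$ and $\eta=1-\Theta(c_0)>0$. Compare the integrands of $B_n(c_n(s),x)$ and $B_n(c_n(s),s)$. Their ratio is $\psi(z+t_n)/\psi(z)$, where

$$
t_n=\frac{x-s}{c_n(s)},\qquad z\ge\frac{s+R_n}{c_n(s)}\to\infty .
$$

By (13) and monotonicity of $\psi$, for $x\ne s$,

$$
e^{-B_n(c_n(s),x)}\to E_\beta(x-s),\qquad E_\beta(t)=\begin{cases}\exp(-e^{-t/\beta}),&\beta>0,\\ \mathbf 1\{t>0\},&\beta=0.\end{cases}
$$

A block with bandwidth $c_n(s)a_n$ thus has limiting mean $\Lambda(x)^{1-\eta}E_\beta(x-s)$.

There is a random variable $W$ with $\mathbb E\,E_\beta(x-W)=\Lambda(x)^\eta$. For $\beta=0$, take $W\sim\Lambda^\eta$. For $\beta>0$, take $W=\log\eta+\beta\log P$, where $P$ is positive stable with $\mathbb Ee^{-tP}=e^{-t^\beta}$. This is the known stable-mixture representation of the Gumbel law [12].

Let $w_1,\dots,w_L$ be the $l/(L+1)$-quantiles of $W$. Split the blocks into $L$ nearly equal groups, and give group $l$ the bandwidth $c_n(w_l)a_n$. Since $E_\beta$ is monotone with values in $[0,1]$, the limiting mean is within $1/L$ of $\Lambda(x)$ outside a finite set. Monotonicity and continuity of $\Lambda$ give $\limsup\Delta_n\le1/L$. Let $L\to\infty$. ∎

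Step 3 is needed for familiar data. Take the Gaussian kernel and a log-normal law with log-scale standard deviation $\omega$. Then $a_n\sim\omega b_n/\sqrt{2\log n}$, and

$$
B_n(c,0)\ge\tfrac n2\,\psi\bigl(b_n/(ca_n)\bigr)=n^{1-(c\omega)^{-2}+o(1)}.
$$

So $c_0\le1/\omega$, which is below $c_K$ when $\omega$ is large.

### S5.3 The Weibull domain

Small bandwidths leave the bootstrap bias in place, while large ones put mass beyond the endpoint. Since $\theta<2/3$ and $\nu$ has all moments, we can fix $\delta>0$ with $\int(1+\delta z_+)^\alpha\nu(dz)\le2/3$. Call block $i$ *wide* if $h_i>\delta a_n$.

*At most $m/10$ wide blocks.* Put $g(x)=1$ for $x>b_n$, and $g(x)=\bar K((b_n-x)/(\delta a_n))$ otherwise. Let $Z_i=\exp\{-\sum_jg(X_{ij})\}$. These variables do not depend on $\mathbf h$. A block that is not wide has $Y_i(h_i,b_n)\ge Z_i-1/n$.

Fubini's theorem, Potter's bounds and dominated convergence give

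$$
n\,\mathbb E\bigl(1-e^{-g(X)}\bigr)=\int n\bar F\bigl(x^*-a_n(1+\delta z_+)\bigr)\,\nu(dz)\to\int(1+\delta z_+)^\alpha\nu(dz).
$$

Thus $\lim\mathbb EZ_i\ge e^{-2/3}>1/2$. With probability tending to one, $m^{-1}\sum_iZ_i\ge1/2$. On that event, every vector with at most $m/10$ wide blocks has $\hat F_{\mathbf h}(b_n)\ge0.4-1/n$. But $F^n(b_n)\to1/e<0.37$.

*More than $m/10$ wide blocks.* For $R>0$, call a block *high* if its maximum exceeds $x^*-Ra_n$. This has limiting probability $1-e^{-R^\alpha}$. A block that is both wide and high has $Y_i(h_i,x^*)\le1-\psi(R/\delta)$, whereas $F^n(x^*)=1$.

For a deterministic vector take $R=\delta/2$, so that $\psi(R/\delta)>0$ for every kernel. By Chebyshev's inequality, with probability tending to one at least $m(1-e^{-R^\alpha})/20$ blocks are both wide and high. The error is therefore bounded away from zero in both cases. This completes (a).

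For a full-support kernel, take $R$ with $e^{-R^\alpha}<1/40$. With probability tending to one, at least $19m/20$ blocks are high. Then at least $m/20$ blocks are both wide and high, however the wide blocks are chosen. This proves (c) with $\varepsilon=\min\{0.03,\psi(R/\delta)/20\}$. ∎

### S5.4 Minimisers when the number of blocks grows

**Corollary S5.2.** Let $0<\gamma<1$ and $m\to\infty$. Then $\inf_{\mathbf h}\mathrm{MISE}=o(b_n)$, while every sequence of common bandwidths has $\liminf\mathrm{MISE}/b_n>0$. Every sequence with $\mathrm{MISE}=o(b_n)$ is consistent. For a full-support kernel, its scaled bandwidths therefore have the limiting law $G^{1/e}$.

*Proof.* Truncate the scaled bandwidths in (2) at $\bar s$. By (12), this changes the limiting mean by at most $\bar s^{-\alpha}$. The variance is at most $1/(4m)$. Lemma S2.3 with $R=4\bar s$ gives

$$
\limsup\frac{\mathrm{MISE}}{b_n}\le4\bar s^{1-2\alpha}+C\bar s^{1-\alpha}.
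$$

Letting $\bar s\to\infty$ proves the first claim.

Along any subsequence with limiting law $\Pi$, Jensen's inequality, Fatou's lemma and Lemma S2.2 give

$$
\liminf\frac{\mathrm{MISE}}{b_n}\ge\int_0^\infty\Bigl(\int H_s(x)\,\Pi(ds)-G(x)\Bigr)^2dx .
$$

The right side is positive for every point mass. If it vanishes, the mean converges to $G$ on a dense set, and consistency follows. ∎

## S6 A Finite-Sample Error Bound

**Theorem S6.1 (Pareto data).** Let $\bar F(y)=y^{-1/\gamma}$ for $y\ge1$. Let the kernel be compact, with $\bar K(1-t)\ge c_1t^d$ on $[0,1]$ for some $c_1,d>0$. Assume $0<\gamma\le1/(2d)$. Then there is $C=C(\gamma,K)$ such that the vector (2) satisfies, for all $m$ and $n$,

$$
\|\mathbb E\hat F_{\mathbf h}-F^n\|\le\frac1m+\frac Cn,\qquad \sup_y\mathrm{MSE}(y)\le\frac1{4m}+\Bigl(\frac1m+\frac Cn\Bigr)^2 .
$$

The uniform kernel has $d=1$, and the Epanechnikov kernel has $d=2$. By affine equivariance, the result extends to generalised Pareto laws with correspondingly rescaled bandwidths.

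*Proof.* Put $\epsilon=1/b_n=n^{-\gamma}$ and $s_i=v_i^{-\gamma}$. Extend $G$ by zero to $x\le0$. We have $n\bar F(b_nt)=t^{-\alpha}$ for $t\ge\epsilon$. So $|F^n(b_nx)-G(x)|\le1/n$ for all $x$.

By (4), $\exp\{-nA_{sb_n}(b_nx)\}=H_s(x)$ for $x\ge s+\epsilon$. For smaller $x$, both sides lie in $[0,H_s(s+\epsilon)]$ by monotonicity. Restricting the integral below to $1-z\le\min(1,\epsilon/s)$ gives

$$
-\log H_s(s+\epsilon)=\int\bigl(\epsilon+s(1-z)\bigr)^{-\alpha}\nu(dz)\ge c_2\,n\min\{1,(\epsilon/s)^d\},
$$

where $c_2=2^{-\alpha}\theta c_1$.

By (12), the proportion of indices with $v_i\le w$ is at most $2w$. Therefore

$$
\frac1m\sum_iH_{s_i}(s_i+\epsilon)\le e^{-c_2n}+2\int_0^\infty\exp\bigl(-c_2n^{1-\gamma d}v^{\gamma d}\bigr)\,dv=O\bigl(n^{1-1/(\gamma d)}\bigr).
$$

This is $O(1/n)$, because $\gamma d\le1/2$. By Lemma S1.1(a), $\mathbb E\hat F_{\mathbf h}(b_nx)$ is thus uniformly within $O(1/n)$ of $m^{-1}\sum_iH_{s_i}(x)$.

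The map $s\mapsto H_s(x)$ is nonincreasing with values in $[0,1]$. The empirical law of the $s_i$ is within $1/(m+1)$ of $\Pi$ in Kolmogorov distance. By (8), the last average is therefore within $1/m$ of $G(x)$. This proves the bias bound. The variance is at most $1/(4m)$, which gives the second bound. ∎
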